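\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of Posterior Convergence for Adaptive Bayesian Frequency Estimation Under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When private categorical data arrive one at a time, the mechanism that randomizes them can be tuned to the responses seen so far. The algorithm AdOBEst-LDP of Aydın and Yıldırım does this by posterior sampling, under local differential privacy (LDP). Their main theorem says that, for every $0<a<1$ and whichever sampler is used, the posterior after $n$ responses concentrates within squared distance $\mathcal{O}(n^{-a})$ of the true distribution. Its proof takes sixteen lemmas and a concentration inequality for dependent variables.

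We give a self-contained proof of about one page, under the same assumption. Since the likelihood is a product of nonnegative linear forms, the posterior can be bounded by the square root of the likelihood ratio, up to a factor polynomial in $n$. The expectation of that square root decays exponentially, however the mechanisms are chosen. The same argument yields a finite-sample bound and almost sure convergence. It also shows that, with exact sampling, the expected number of suboptimal choices of mechanism is finite.

\textbf{Keywords:} Local differential privacy, adaptive estimation, posterior convergence, Hellinger affinity, universal portfolios
\end{abstract}

\section{Introduction} \label{sec: intro}
In frequency estimation, each member of a population holds one of $K$ categories, and an aggregator wants to learn the vector $\theta^{\ast}$ of their proportions. If the category $X$ is sensitive, the individual reports a randomized version $Y$ in its place. \textit{Local Differential Privacy} (LDP) limits how much this report can reveal \citep{Kasiviswanathan2011}.

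\begin{defn}[Local differential privacy]
A mechanism with transition probabilities $g(y|x)$ is $\epsilon$-LDP when $g(y|x) \leq e^{\epsilon} g(y|x')$ for all $x$, $x'$ and $y$.
\end{defn}

Which $\epsilon$-LDP mechanism is most informative depends on the unknown $\theta^{\ast}$. For this reason, the algorithm AdOBEst-LDP of \citet{Aydin2025} picks each individual's mechanism using an exact or approximate draw from the current posterior. The responses are then dependent, and a poor sampler may keep picking poor mechanisms. The main theorem of \citet{Aydin2025} states that the posterior converges to $\theta^{\ast}$ nonetheless.

\paragraph{Contribution:} This paper gives short proofs of both convergence theorems for AdOBEst-LDP. The proofs do not rely on any result quoted from the literature.
\begin{itemize}
\item \textbf{Convergence of the posterior:} Theorem \ref{thm: posterior} contains the main theorem of \citet{Aydin2025}, which is Theorem 3 in the arXiv version. Its proof combines one deterministic inequality for the likelihood with one expectation, computed at a fixed parameter value. No derivatives, tests, coverings or concentration inequalities are involved.
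\item \textbf{Selection of the best subset:} Theorem \ref{thm: subset} contains their Theorem 4, and adds that the probability of a wrong selection is exponentially small.
\end{itemize}

\paragraph{Outline:} Section \ref{sec: literature} compares the proof with earlier ones and credits its ingredients. Section \ref{sec: problem} describes the model and the algorithm. Section \ref{sec: theory} states the theorems, and Section \ref{sec: conclusion} comments on their scope. Appendix \ref{appndx: proofs} holds the complete proofs.

\section{Related Literature} \label{sec: literature}
The only earlier proof of the theorem that we know of is that of \citet{Aydin2025}. It bounds the log-likelihood from both sides by quadratics and estimates the second moment of the score. The curvature in the upper bound is random, and it is controlled by an inequality of \citet{Pelekis2017} together with uniform integrability and Vitali's theorem. None of these steps is needed here. In later work on the same estimation problem, \citet{Duzel2025} use online expectation-maximization in place of posterior sampling. \citet{Du2025} prove Bernstein--von Mises theorems for other adaptive designs, such as bandits.

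General theorems on posterior convergence usually treat the numerator and the denominator of Bayes' formula by two separate probabilistic arguments. In the approach of \citet{Schwartz1965}, extended to rates for dependent data by \citet{Ghosal2007}, the numerator requires tests with uniformly small errors, and the denominator requires Kullback--Leibler estimates. \citet{Walker2004} replaces the tests by a covering of the parameter space, and bounds the square root of the integrated likelihood ratio on each cell by successive conditioning. Lemma \ref{lem: affinity} is that classical calculation at a single point. Unlike those approaches, ours needs no further probabilistic estimate.

The closest work in method is that of \citet{WalkerHjort2001} and \citet{MartinWalker2019}. \citet{WalkerHjort2001} use the maximized likelihood to pass from the likelihood ratio to its square root. \citet{MartinWalker2019} also bound the denominator from below by a multiple of the maximized likelihood, which they achieve by centering the prior on the data. \citet{Martin2019} carries this out for mixture weights. We follow their scheme, but with a fixed prior. Fractional powers of the likelihood also underlie the theory of tempered posteriors \citep{Bhattacharya2019}, which \citet{Jaiswal2026} apply to Thompson sampling. Our target, in contrast, is the ordinary posterior.

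The bound that lets us keep the prior fixed comes from the universal portfolios of \citet{Cover1991}. Our likelihood has the same form as the wealth of a constant rebalanced portfolio, and Lemma \ref{lem: shrink}, with its proof, is the simplex-shrinking argument of \citet{Blum1999}. Comparing a bounded prior with the uniform one is standard as well; see, e.g., \citet{Russo2020}. Thus none of these devices is new. What we add is the observation that together they prove the convergence theorem for AdOBEst-LDP, and that adaptivity then costs nothing.

\section{Problem definition and general framework} \label{sec: problem}
We keep the setting of \citet{Aydin2025}. Let $K \geq 2$ and $[K] := \{1, \ldots, K\}$. Write $\Delta \subset \mathbb{R}^{K}$ for the closed probability simplex and $\|\cdot\|$ for the Euclidean norm. The private values $X_{1}, X_{2}, \ldots \in [K]$ are independent, with common distribution $\theta^{\ast} \in \Delta$.

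\subsection{The randomized response mechanism}
Fix $\epsilon > 0$ and $\kappa \in (0,1)$. The \emph{randomly restricted randomized response} mechanism (RRRR) is indexed by a proper, possibly empty, subset $S \subset [K]$. Put $m := K - |S|$, $\epsilon_{1} := \kappa \epsilon$, and
\[
\epsilon_{2} := \begin{cases} \min\left\{ \epsilon, \ln \frac{m-1}{e^{\epsilon_{1}-\epsilon} m - 1} \right\} & \text{if } S \neq \emptyset \text{ and } \epsilon - \epsilon_{1} < \ln m, \\ \epsilon & \text{otherwise}. \end{cases}
\]
In the first case $0 < e^{\epsilon_{1}-\epsilon} m - 1 < m-1$, so we always have $\epsilon_{1}, \epsilon_{2} > 0$. These values are chosen to make RRRR $\epsilon$-LDP, but only their positivity matters below. On input $x$, RRRR returns $y \in [K]$ with probability
\begin{equation} \label{eq: g}
g_{S}(y|x) := \frac{1}{e^{\epsilon_{1}} + |S|} \times
\begin{cases}
1 + (e^{\epsilon_{1}} - 1)\, \mathbb{I}(x = y) & y \in S, \\
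1/m & y \notin S,\ x \in S, \\
\frac{e^{\epsilon_{1}}}{e^{\epsilon_{2}} + m - 1} \left[ 1 + (e^{\epsilon_{2}} - 1)\, \mathbb{I}(x = y) \right] & y \notin S,\ x \notin S.
\end{cases}
\end{equation}
If the input has distribution $\theta \in \Delta$, the response has distribution
\[
h_{S}(y|\theta) := \sum_{x=1}^{K} g_{S}(y|x) \theta_{x} > 0, \quad y \in [K].
\]

\subsection{Subset selection and posterior sampling}
For $\theta \in \Delta$ and $0 \leq k \leq K-1$, let $S_{k,\theta}$ consist of the indices of the $k$ largest components of $\theta$. Given a real-valued utility function $U$, let $S^{\ast}_{\theta}$ be a maximizer of $U(\theta, S, \epsilon)$ among these $K$ candidates. Ties are broken by a fixed rule. Given a prior density $\eta$ on $\Delta$, the posterior after $n$ responses is
\begin{equation} \label{eq: posterior}
\Pi(A | Y_{1:n}, S_{1:n}) := \frac{\int_{A} L_{n}(\theta) \eta(\theta)\, \mathrm{d}\theta}{\int_{\Delta} L_{n}(\theta) \eta(\theta)\, \mathrm{d}\theta}, \quad \text{where} \quad L_{n}(\theta) := \prod_{t=1}^{n} \frac{h_{S_{t}}(Y_{t}|\theta)}{h_{S_{t}}(Y_{t}|\theta^{\ast})}.
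\end{equation}
The factors involving $\theta^{\ast}$ cancel in the posterior; we include them so that $L_{n}(\theta^{\ast}) = 1$. Throughout, $\mathrm{d}\theta$ is Lebesgue measure on $\Delta$, scaled to have total mass $1$.

AdOBEst-LDP starts from some $\Theta_{0} \in \Delta$ and repeats the following steps for $t = 1, 2, \ldots$, with fresh randomness each time.
\begin{enumerate}
\item Set $S_{t} = S^{\ast}_{\Theta_{t-1}}$.
\item Receive the response $Y_{t} \sim g_{S_{t}}(\cdot | X_{t})$.
\item Draw $\Theta_{t}$ from a sampling kernel $Q(\cdot | Y_{1:t}, S_{1:t}, \Theta_{t-1})$.
\end{enumerate}
The sampling is called \emph{exact} if this kernel equals $\Pi(\cdot | Y_{1:t}, S_{1:t})$.

\section{Theoretical analysis} \label{sec: theory}
Let $P_{\theta^{\ast}}$ and $E_{\theta^{\ast}}$ denote probability and expectation for this process. Since $X_{t}$ is independent of $(S_{1:t}, Y_{1:t-1})$, for any $Q$ we have
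\begin{equation} \label{eq: conditional law}
P_{\theta^{\ast}}(Y_{t} = y \,|\, S_{1:t}, Y_{1:t-1}) = h_{S_{t}}(y | \theta^{\ast}).
\end{equation}

\subsection{Convergence of the posterior distribution}
The condition on the prior is the one imposed by \citet{Aydin2025}.

\begin{asmp} \label{asmp: prior}
For some $d, B \in (0, \infty)$, the inequality $\eta(\theta)/\eta(\theta') < B$ holds for every $\theta \in \Delta$ and every $\theta' \in \Delta$ with $\|\theta' - \theta^{\ast}\| < d$.
\end{asmp}

\begin{thm} \label{thm: posterior}
Let Assumption \ref{asmp: prior} hold, and let $Q$ be arbitrary. There is a constant $\gamma > 0$, depending only on $K$, $\epsilon$ and $\kappa$, such that for all $n \geq 1$ and $0 < r < d$,
\begin{equation} \label{eq: main bound}
E_{\theta^{\ast}} \big[ \Pi( \|\theta - \theta^{\ast}\| > r \,|\, Y_{1:n}, S_{1:n}) \big] \leq e B (n+1)^{K-1} e^{-\gamma n r^{2}}.
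\end{equation}
Consequently, for every $c > 0$ and $0 < a < 1$, the sets $\Omega_{n} := \{ \theta \in \Delta: \|\theta - \theta^{\ast}\|^{2} \leq c n^{-a} \}$ satisfy
\[
\Pi(\Omega_{n} | Y_{1:n}, S_{1:n}) \rightarrow 1
\]
almost surely under $P_{\theta^{\ast}}$, and hence in probability.
\end{thm}

The original theorem asserts this convergence in probability, for some $c > 0$. The proof is in Appendix \ref{appndx: posterior}. Its idea is that $L_{n}$ cannot have a narrow peak, so that $\int_{\Delta} L_{n}\, \mathrm{d}\theta$ is within a polynomial factor of $\max_{\Delta} L_{n}$. Up to that factor, the posterior density under the uniform prior is therefore $L_{n}(\theta)/\max_{\Delta} L_{n}$. This ratio is at most $\sqrt{L_{n}(\theta)}$, whose expectation can be bounded one response at a time.

\begin{rem}
The true parameter may lie on the boundary of $\Delta$. The adaptation enters only through \eqref{eq: conditional law}, so the theorem holds for any rule that chooses a proper subset $S_{t}$ from the past. Moreover, $c n^{-a}$ can be replaced by $C (\ln n)/n$ for any $C > K/\gamma$, because the bounds \eqref{eq: main bound} remain summable.
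\end{rem}

\subsection{Selecting the best subset}
Write $S^{\ast} := S^{\ast}_{\theta^{\ast}}$ for the subset that would be used if $\theta^{\ast}$ were known. The next three conditions are also those of \citet{Aydin2025}.

\begin{asmp} \label{asmp: distinct}
No two components of $\theta^{\ast}$ are equal.
\end{asmp}
\begin{asmp} \label{asmp: continuous}
For each $S$, the map $\theta \mapsto U(\theta, S, \epsilon)$ is continuous.
\end{asmp}
\begin{asmp} \label{asmp: unique}
Exactly one $k \in \{0, \ldots, K-1\}$ maximizes $U(\theta^{\ast}, S_{k,\theta^{\ast}}, \epsilon)$.
\end{asmp}

\begin{thm} \label{thm: subset}
Under Assumptions \ref{asmp: prior}--\ref{asmp: unique} and exact sampling, $P_{\theta^{\ast}}(S_{n} \neq S^{\ast})$ decays exponentially in $n$. In particular, the number of times $t$ with $S_{t} \neq S^{\ast}$ has finite expectation, and
\[
P_{\theta^{\ast}}(S_{n} = S^{\ast}) \rightarrow 1, \qquad \frac{1}{n} \sum_{t=1}^{n} E_{\theta^{\ast}} [ \mathbb{I}(S_{t} = S^{\ast}) ] \rightarrow 1.
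\]
\end{thm}
Appendix \ref{appndx: frequency} deduces this from \eqref{eq: main bound}.

\section{Conclusion} \label{sec: conclusion}
The convergence of the posterior in AdOBEst-LDP rests on two facts: the response probabilities are nonnegative linear forms in $\theta$, and each available mechanism identifies $\theta$. The explicit form of RRRR is used only to verify the second fact. The proof therefore applies unchanged to any finite family of LDP mechanisms with finitely many outputs, provided that each of them identifies $\theta$.

The radius obtained from \eqref{eq: main bound} is of order $\sqrt{(\ln n)/n}$. This is smaller than the radii $n^{-a/2}$ of the original theorem, but it exceeds the parametric rate by a factor $\sqrt{\ln n}$. Like the original result on subset selection, Theorem \ref{thm: subset} requires exact sampling. An extension to approximate samplers would need an assumption on their accuracy.

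\begin{thebibliography}{99}

\bibitem[Aydın and Yıldırım(2025)]{Aydin2025}
S.~Aydın and S.~Yıldırım. Bayesian frequency estimation under local differential privacy with an adaptive randomized response mechanism. \emph{ACM Transactions on Knowledge Discovery from Data}, 19(2), 2025. arXiv:2405.07020.

\bibitem[Bhattacharya et~al.(2019)]{Bhattacharya2019}
A.~Bhattacharya, D.~Pati, and Y.~Yang. Bayesian fractional posteriors. \emph{Annals of Statistics}, 47(1):39--66, 2019.

\bibitem[Blum and Kalai(1999)]{Blum1999}
A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Cover(1991)]{Cover1991}
T.~M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1(1):1--29, 1991.

\bibitem[Du et~al.(2025)]{Du2025}
K.~Du, Y.~Nair, and L.~Janson. Bernstein--von Mises for adaptively collected data. arXiv:2511.06639, 2025.

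\bibitem[Düzel and Yıldırım(2025)]{Duzel2025}
G.~Düzel and S.~Yıldırım. Online frequency estimation with adaptive locally differentially private mechanisms. In \emph{IEEE 35th International Workshop on Machine Learning for Signal Processing}, 2025.

\bibitem[Ghosal and van~der Vaart(2007)]{Ghosal2007}
S.~Ghosal and A.~van~der Vaart. Convergence rates of posterior distributions for noniid observations. \emph{Annals of Statistics}, 35(1):192--223, 2007.

\bibitem[Jaiswal et~al.(2026)]{Jaiswal2026}
P.~Jaiswal, D.~Pati, A.~Bhattacharya, and B.~K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999, 2026.

\bibitem[Kasiviswanathan et~al.(2011)]{Kasiviswanathan2011}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3):793--826, 2011.

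\bibitem[Martin(2019)]{Martin2019}
R.~Martin. Empirical priors and posterior concentration rates for a monotone density. \emph{Sankhy\={a} A}, 81:493--509, 2019. arXiv:1706.08567.

\bibitem[Martin and Walker(2019)]{MartinWalker2019}
R.~Martin and S.~G. Walker. Data-driven priors and their posterior concentration rates. \emph{Electronic Journal of Statistics}, 13(2):3049--3081, 2019. arXiv:1604.05734.

\bibitem[Pelekis and Ramon(2017)]{Pelekis2017}
C.~Pelekis and J.~Ramon. Hoeffding's inequality for sums of dependent random variables. \emph{Mediterranean Journal of Mathematics}, 14:243, 2017.

\bibitem[Russo(2020)]{Russo2020}
D.~Russo. Simple Bayesian algorithms for best-arm identification. \emph{Operations Research}, 68(6):1625--1647, 2020. arXiv:1602.08448.

\bibitem[Schwartz(1965)]{Schwartz1965}
L.~Schwartz. On Bayes procedures. \emph{Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26, 1965.

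\bibitem[Walker(2004)]{Walker2004}
S.~G. Walker. New approaches to Bayesian consistency. \emph{Annals of Statistics}, 32(5):2028--2043, 2004.

\bibitem[Walker and Hjort(2001)]{WalkerHjort2001}
S.~G. Walker and N.~L. Hjort. On Bayesian consistency. \emph{Journal of the Royal Statistical Society, Series B}, 63:811--821, 2001.

\end{thebibliography}

\appendix

\section{Proofs} \label{appndx: proofs}

\subsection{Preliminary results}

\begin{lem} \label{lem: identifiable}
There is a $\lambda > 0$, depending only on $K$, $\epsilon$ and $\kappa$, such that $\| h_{S}(\cdot|\theta) - h_{S}(\cdot|\theta') \| \geq \lambda \|\theta - \theta'\|$ for all proper subsets $S \subset [K]$ and all $\theta, \theta' \in \Delta$.
\end{lem}
\begin{proof}
Let $(G_{S} v)_{y} := \sum_{x} g_{S}(y|x) v_{x}$, and suppose that $\sum_{x} v_{x} = 0$ and $G_{S} v = 0$. For $y \in S$, \eqref{eq: g} shows that $(G_{S} v)_{y}$ is a positive multiple of $(e^{\epsilon_{1}} - 1) v_{y}$. So $v$ vanishes on $S$ and sums to zero outside $S$. For $y \notin S$, it follows that $(G_{S} v)_{y}$ is a positive multiple of $(e^{\epsilon_{2}} - 1) v_{y}$. Hence $v = 0$. Now let $\lambda$ be the minimum of $\|G_{S} v\|$ over the finitely many $S$ and the compact set of unit vectors $v$ with $\sum_{x} v_{x} = 0$.
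\end{proof}

\begin{lem} \label{lem: affinity}
With $\gamma := \lambda^{2}/8$, we have $E_{\theta^{\ast}} \big[ \sqrt{L_{n}(\theta)} \big] \leq e^{-\gamma n \|\theta - \theta^{\ast}\|^{2}}$ for all $\theta \in \Delta$ and $n \geq 1$.
\end{lem}
\begin{proof}
Condition on $(S_{1:t}, Y_{1:t-1})$. This fixes $L_{t-1}(\theta)$ and the probability vectors $p := h_{S_{t}}(\cdot|\theta)$ and $q := h_{S_{t}}(\cdot|\theta^{\ast})$. By \eqref{eq: conditional law} and Lemma \ref{lem: identifiable}, the conditional expectation of $\sqrt{L_{t}(\theta)/L_{t-1}(\theta)}$ is
\[
\sum_{y} \sqrt{p_{y} q_{y}} = 1 - \frac{1}{2} \sum_{y} \frac{(p_{y} - q_{y})^{2}}{(\sqrt{p_{y}} + \sqrt{q_{y}})^{2}} \leq 1 - \frac{\|p - q\|^{2}}{8} \leq e^{-\gamma \|\theta - \theta^{\ast}\|^{2}}.
\]
The claim follows by induction from $L_{0} = 1$.
\end{proof}

\begin{lem} \label{lem: shrink}
For all $n \geq 1$ and all values of the data, $\max_{\Delta} L_{n} \leq e (n+1)^{K-1} \int_{\Delta} L_{n}\, \mathrm{d}\theta$.
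\end{lem}
\begin{proof}
We argue as in \citet{Blum1999}. Let $\hat{\theta}$ maximize $L_{n}$. The points $\theta = (n \hat{\theta} + u)/(n+1)$, $u \in \Delta$, form a scaled copy of $\Delta$ inside $\Delta$, of measure $(n+1)^{-(K-1)}$. At each of them, $h_{S}(y|\theta) \geq \frac{n}{n+1} h_{S}(y|\hat{\theta})$ for all $S$ and $y$, because $h_{S}(y|\cdot)$ is linear and nonnegative on $\Delta$. Hence $L_{n}(\theta) \geq (\frac{n}{n+1})^{n} L_{n}(\hat{\theta}) \geq L_{n}(\hat{\theta})/e$ on this copy. Integrating over it gives the claim.
\end{proof}

\subsection{Convergence of the posterior distribution} \label{appndx: posterior}

\begin{proof}[Proof of Theorem \ref{thm: posterior}]
Let $A := \{\theta \in \Delta: \|\theta - \theta^{\ast}\| > r\}$ and $b := \inf_{\Delta \setminus A} \eta$. Since $r < d$, Assumption \ref{asmp: prior} gives $\eta \leq B b$ on all of $\Delta$. In particular, $b > 0$ and $B \geq 1$. The ratio in \eqref{eq: posterior} can only grow if we raise $\eta$ to $B b$ on $A$ and lower it to $b$ outside $A$. Thus
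\[
\Pi(A | Y_{1:n}, S_{1:n}) \leq \frac{B \int_{A} L_{n}\, \mathrm{d}\theta}{B \int_{A} L_{n}\, \mathrm{d}\theta + \int_{\Delta \setminus A} L_{n}\, \mathrm{d}\theta} \leq B\, \frac{\int_{A} L_{n}\, \mathrm{d}\theta}{\int_{\Delta} L_{n}\, \mathrm{d}\theta}.
\]
Apply Lemma \ref{lem: shrink}, and then use $\max_{\Delta} L_{n} \geq \sqrt{L_{n}(\theta) L_{n}(\theta^{\ast})} = \sqrt{L_{n}(\theta)}$:
\[
\Pi(A | Y_{1:n}, S_{1:n}) \leq e B (n+1)^{K-1} \int_{A} \frac{L_{n}(\theta)}{\max_{\Delta} L_{n}}\, \mathrm{d}\theta \leq e B (n+1)^{K-1} \int_{A} \sqrt{L_{n}(\theta)}\, \mathrm{d}\theta.
\]
By Lemma \ref{lem: affinity}, the last integral has expectation at most $e^{-\gamma n r^{2}}$. This proves \eqref{eq: main bound}.

Now take $r^{2} = c n^{-a}$, so that $r < d$ for large $n$. The bounds $e B (n+1)^{K-1} e^{-\gamma c n^{1-a}}$ are summable. Therefore the series $\sum_{n} \Pi(\Delta \setminus \Omega_{n} | Y_{1:n}, S_{1:n})$ has finite expectation, and its terms tend to $0$ almost surely.
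\end{proof}

\subsection{Convergence of the expected frequency} \label{appndx: frequency}

\begin{proof}[Proof of Theorem \ref{thm: subset}]
By Assumption \ref{asmp: distinct}, every $\theta$ close enough to $\theta^{\ast}$ has the same $K$ candidate subsets as $\theta^{\ast}$. By Assumption \ref{asmp: unique}, $S^{\ast}$ has strictly larger utility at $\theta^{\ast}$ than each of the other candidates. By Assumption \ref{asmp: continuous}, these finitely many strict inequalities persist near $\theta^{\ast}$. So there is an $r \in (0, d)$ such that $S^{\ast}_{\theta} = S^{\ast}$ whenever $\|\theta - \theta^{\ast}\| \leq r$. Since $\Theta_{n}$ is drawn from the posterior, \eqref{eq: main bound} gives
\[
P_{\theta^{\ast}}(S_{n+1} \neq S^{\ast}) \leq P_{\theta^{\ast}}(\|\Theta_{n} - \theta^{\ast}\| > r) \leq e B (n+1)^{K-1} e^{-\gamma n r^{2}}.
\]
Hence $\sum_{t \geq 1} P_{\theta^{\ast}}(S_{t} \neq S^{\ast}) < \infty$, which implies the remaining claims.
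\end{proof}

\end{document}
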